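# A Square-Root Law for the Range Dependence of Private Depth Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Depth mechanisms privately search for a point that lies deep inside a dataset. Given a prior radius $R$ and a resolution $r$, the exponential mechanism gives up $O(d\Lambda/\varepsilon)$ depth in $d$ dimensions, where $\Lambda=\log(R/r)$. Running it requires volumes of convex bodies or samples from them.

We show that relaxing pure privacy improves the dependence on $\Lambda$ to a square root when $\Lambda\le d$. For every sensitivity-one score with convex upper-level sets, including exact and random Tukey depth, and every $\rho\le1$, we give a $\rho$-concentrated differentially private mechanism that comes within $r$ of a point whose depth is $O((d+\Lambda)\sqrt{\Lambda/\rho})$ below the maximum. It accesses the level sets only through Euclidean projections. We also prove a nearly matching lower bound for this class of scores. When $\log d\lesssim\Lambda\le d$, $\varepsilon\le1$, and $\delta\lesssim(\varepsilon/d)^2$, the optimal worst-case loss under $(\varepsilon,\delta)$-differential privacy is $\frac d\varepsilon\sqrt{\Lambda\min\{\Lambda,\log(1/\delta)\}}$, up to a factor $O(\log^2d)$. Our lower bound uses specially constructed scores and leaves open whether Tukey depth itself admits a smaller loss.

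## I. Introduction

Private estimators commonly ask the analyst for a radius $R$ that bounds the answer. This bound may be loose by many orders of magnitude, so the price of enlarging it matters. For the Gaussian mechanism the price is linear in $R$. For the exponential mechanism over a depth function it is logarithmic, but the logarithm is multiplied by the dimension.

Brown and Zakynthinou [1] implement two depth mechanisms and examine this price. The first, BoxEM [3], [4], runs the exponential mechanism over a bounding box, and its guarantee contains a term $d\log R/\varepsilon$. The second, the Restricted Exponential Mechanism (REM) [2], needs no bound. It succeeds on Gaussian data but may refuse to answer on other inputs. Both implementations compute volumes of polytopes. In higher dimensions this calls for Markov chains, and the authors identify the constants in the available mixing-time bounds as the obstacle to a provably private implementation.

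In this work we ask what the range must cost if a mechanism is to succeed on every input, and whether volumes are needed to reach that cost. For general depth functions and $\log d\lesssim\log(R/r)\le d$, we answer both questions up to logarithmic factors in $d$.

### A. Background: Depth Mechanisms and Their Loss

The *Tukey depth* of $y\in\mathbb R^d$ in a dataset $x=(x_1,\dots,x_n)$ is
$$T_x(y)=\min_{v}\big|\{i:\langle x_i,v\rangle\ge\langle y,v\rangle\}\big|.$$
Random and axis-aligned Tukey depth restrict $v$ to a data-independent list. All three have convex upper-level sets, and all three change by at most one when a record changes. We call a score with these two properties a *depth function*. Privately maximizing one is also known as private quasi-concave optimization.

A mechanism has *loss* $L$ if its output is usually within distance $r$ of a point whose depth is at most $L$ below the maximum over the ball of radius $R$. Write $\Lambda=\log(R/r)$. To our knowledge, two general guarantees were available. The exponential mechanism [5] achieves
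$$L\lesssim d\Lambda/\varepsilon,\tag{1}$$
which packing arguments show is optimal under pure privacy. Here "$\lesssim$" hides an absolute constant. Under approximate privacy, optimizing one coordinate at a time [6], [7] achieves loss $d^{3/2}/\varepsilon$, up to factors polylogarithmic in $d/\delta$ and exponential in the iterated logarithm of the domain size.

### B. Our Contributions: The Optimal Dependence on the Range

1. **A mechanism based on projections.** Theorem 1 achieves loss $O((d+\Lambda)\sqrt{\Lambda/\rho})$ under $\rho$-zero-concentrated differential privacy (zCDP), for $\rho\le1$. It applies to every depth function and every dataset. The mechanism computes no volumes and runs no Markov chains, and its privacy proof has explicit constants.

2. **A lower bound for general depth functions.** Theorem 2 constructs depth functions on which the square root is necessary. It also identifies the range in which (1) remains nearly optimal under approximate privacy.

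Together with (1), these results give the following.

**Corollary 1.** *There are absolute constants $c,C>0$ such that the following holds whenever $C\log(2d)\le\Lambda\le d$, $0<\varepsilon\le1$, and $0<\delta\le(\varepsilon/200d)^2$. Let $L^*$ be the optimal loss that an $(\varepsilon,\delta)$-differentially private mechanism can guarantee over all depth functions. Then*
$$\frac{c\,\mathcal L}{\log^2(2d)}\le L^*\le C\mathcal L,\qquad \mathcal L=\frac d\varepsilon\sqrt{\Lambda\min\{\Lambda,\log(1/\delta)\}}.$$
*Under $\rho$-zCDP with $\rho\le1/25$, the same holds with $\mathcal L=d\sqrt{\Lambda/\rho}$.*

For example, take $\Lambda=\sqrt d$, constant $\varepsilon$, and $\delta=d^{-3}$. Up to logarithms, both earlier methods guarantee loss $d^{3/2}$, while the optimal loss is $d^{5/4}$.

## II. Preliminaries

We write $B_R$ for the closed Euclidean ball of radius $R$ about the origin and $\|\cdot\|$ for the Euclidean or operator norm. Logarithms are natural, and $c,C$ denote positive absolute constants.

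**Definition 1 (Depth function).** A *depth function* is a bounded map $q:B_R\to\{0,1,2,\dots\}$ whose upper-level sets $\mathcal Y_{\ge\ell}=\{y\in B_R:q(y)\ge\ell\}$ are closed and convex. Two depth functions are *adjacent* if $\|q-q'\|_\infty\le1$.

**Definition 2 (Privacy).** Two distributions $P,P'$ are *$(\varepsilon,\delta)$-indistinguishable* if $P(E)\le e^\varepsilon P'(E)+\delta$ for every event $E$, and likewise with $P,P'$ exchanged. A *depth mechanism* maps depth functions to random points of $\mathbb R^d$. It is *$(\varepsilon,\delta)$-DP* if its outputs on adjacent inputs are $(\varepsilon,\delta)$-indistinguishable. It is *$\rho$-zCDP* if their Rényi divergence of each order $\gamma>1$ is at most $\rho\gamma$.

Applying such a mechanism to $T_x$ gives an algorithm that is private in the usual sense. Conversely, Appendix C transfers our lower bound to algorithms that see a dataset.

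**Definition 3 (Loss).** Let $\Lambda=\log(R/r)\ge1$. A depth mechanism has *loss $L$* if, for every $q$, with probability at least $0.9$ its output is within distance $r$ of a point $z$ with $q(z)\ge\max q-L$.

To obtain (1) in this form, run the exponential mechanism on $B_{R+r}$ with score $\max\{q(z):\|z-y\|\le r\}$. The score is maximal on a ball of radius $r$, so the failure probability is at most $(1+R/r)^de^{-\varepsilon L/2}$.

We use the following standard facts about privacy [8].

- Adding $\mathcal N(0,s^2\mathbb I)$ to a vector of $\ell_2$ sensitivity $\Delta$ is $\Delta^2/2s^2$-zCDP.
- An $(\varepsilon,0)$-DP mechanism is $\varepsilon^2/2$-zCDP, and zCDP parameters add under adaptive composition.
- A $\rho$-zCDP mechanism is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP for every $\delta\in(0,1)$.
- Across a chain of $K$ adjacencies, $\rho$ becomes $K^2\rho$, and $(\varepsilon,\delta)$ becomes $(K\varepsilon,Ke^{K\varepsilon}\delta)$.

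We also use standard facts about $Z\sim\mathcal N(0,\mathbb I)$. For locally Lipschitz $f$ whose gradient grows polynomially, $\mathbb E[Zf(Z)]=\mathbb E\nabla f(Z)$ and $\operatorname{Var}f(Z)\le\mathbb E\|\nabla f(Z)\|^2$. If $f$ is 1-Lipschitz, then $\Pr[|f(Z)-\mathbb Ef(Z)|>s]\le2e^{-s^2/2}$. An $N\times d$ standard Gaussian matrix has norm above $\sqrt N+\sqrt d+s$ with probability at most $e^{-s^2/2}$.

Finally, let $\Pi$ be the projection onto a nonempty compact convex set $K$. The function $\frac12\operatorname{dist}^2(y,K)$ has gradient $y-\Pi(y)$, and
$$\|y-z\|^2\ge\|y-\Pi(y)\|^2+\|\Pi(y)-z\|^2\quad\text{for all }z\in K.\tag{2}$$

## III. Related Work

Beimel, Nissim, and Stemmer [9] introduced private quasi-concave optimization in one dimension. Cohen, Lyu, Nelson, Sarlós, and Stemmer [10] showed that its cost there is exponential in the iterated logarithm of the domain size. Beimel, Moran, Nissim, and Stemmer [6] introduced the coordinate-wise method for Tukey depth. Afzali, Ashtiani, and Smith [7] give its general form with the additive guarantee quoted above. Nissim, Tsfadia, and Yan [11] reduce the dependence on the domain size for scores that can be approximated from subsamples, at the cost of a higher power of $d$.

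Kaplan, Sharir, and Stemmer [3] and Liu, Kong, Kakade, and Oh [4] analyze the exponential mechanism over Tukey depth. Leeman and Manurangsi [12], answering a question of Steinke, nearly match the exponential mechanism on finite candidate sets using only Gaussian noise on low-sensitivity queries. Kothari, Manurangsi, and Velingker [13] avoid sampling in private robust estimation by stabilizing a convex program.

Our mechanism builds on several known ideas. It shrinks a search scale geometrically, as do CoinPress [14] and the iterative localization of Feldman, Koren, and Talwar [15]. Averaging projections is a relative of the Steiner point, whose stability Bubeck, Klartag, Lee, Li, and Sellke [16] use to chase nested convex bodies. We estimate the average by Gaussian finite differences, as in Nesterov and Spokoiny [17]. The new ingredient is a potential argument showing that the dimension is paid for once, rather than at every scale.

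In the lower bound, Lemma 5 is a variant of the fingerprinting arguments of Bun, Ullman, and Vadhan [18] and Steinke and Ullman [19]. The halving argument in Lemma 4 is familiar from rough path theory [20]. The prior is a standard Følner box for a unitriangular group. Appendix C uses the $\mathbb Z_2$-homology cover of a graph, as in Arzhantseva, Guentner, and Špakula [21].

## IV. The Projection Mechanism

### A. High-Level Description

The mechanism maintains a center $p$, a scale $\sigma$, and a target depth $\ell$. After one query for $\max q$, it reads its input only through
$$\phi_{\ell,\sigma}(y)=\min_{z\in B_R}\left\{\frac{\|y-z\|^2}{2\sigma^2}+\frac{(\ell-q(z))_+}{w}\right\}=\min_{\ell'\le\ell}\left\{\frac{\operatorname{dist}^2(y,\mathcal Y_{\ge\ell'})}{2\sigma^2}+\frac{\ell-\ell'}{w}\right\}.$$
This is a squared distance to $\mathcal Y_{\ge\ell}$, with the option of using a shallower region at a price of $1/w$ per level. The first expression shows that $\phi_{\ell,\sigma}(y)$ has sensitivity $1/w$. The second shows how to compute it from projections.

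Each round first lowers $\ell$ until going lower is no longer worthwhile. It then moves $p$ to an estimate of the average projection of a Gaussian cloud, and shrinks the cloud.

> **Algorithm 1: Projection Mechanism**
>
> **Input:** depth function $q$ on $B_R$, privacy parameter $\rho$, number of rounds $M$.
>
> **Initialization**
>
> 1. Set $w=\lceil\sqrt{40M/\rho}\rceil$, $N=36dM$, $\tau=\sqrt{2/3}$, $\sigma=R/\sqrt{d+M}$, and $p=0$.
> 2. Set $\ell=\lfloor\max q+\mathcal N(0,w^2)\rfloor-3w$.
>
> **Refinement** (repeat lines 3–7 $M$ times)
>
> 3. Draw $a\sim\mathcal N(p,\sigma^2\mathbb I)$ and $b\sim\mathcal N(p,\frac13\sigma^2\mathbb I)$ independently.
> 4. Draw $J\in\{0,1,\dots\}$ with $\Pr[J=j]\propto\exp(-j/2-\phi_{\ell-jw,\sigma}(a))$. Set $\ell\leftarrow\ell-Jw$.
> 5. Draw $g_1,\dots,g_N\sim\mathcal N(0,\mathbb I)$. If the matrix with these rows has norm above $2\sqrt N$, return $0$.
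> 6. Set $p\leftarrow b-\frac{\sigma}{2\tau N}\sum_{i}g_i\big[\phi_{\ell,\sigma}(b+\tau\sigma g_i)-\phi_{\ell,\sigma}(b-\tau\sigma g_i)\big]$.
> 7. Set $\sigma\leftarrow\sigma/\sqrt3$.
>
> **Output**
>
> 8. Return $\hat y\sim\mathcal N(p,\sigma^2\mathbb I)$.

**Theorem 1.** *Let $0<\rho\le1$ and $\Lambda\ge1$. For a sufficiently large constant $C$, Algorithm 1 with $M=\lceil C\Lambda\rceil$ is $\rho$-zCDP and has loss*
$$O\big((d+\Lambda)\sqrt{\Lambda/\rho}\big).$$
*If $q\le n$, it makes $O(nd\Lambda^2)$ calls to an oracle that projects a point onto an upper-level set or reports that the set is empty.*

Each round projects $2N+1$ points onto at most $n+1$ distinct sets, which gives the count. The distribution in line 4 has an exactly geometric tail, since $\mathcal Y_{\ge\ell}=B_R$ for $\ell\le0$. We now prove privacy and accuracy.

### B. Privacy Guarantees

We release the initial $\ell$ and every $a$, $b$, $J$, and $g_i$, along with $\hat y$. Line 2 costs $1/2w^2$ in zCDP. Line 4 is $(2/w,0)$-DP and so costs $2/w^2$. Line 5 does not depend on the input.

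Given the released values, each bracket in line 6 has sensitivity $2/w$. The new center therefore has sensitivity at most
$$\frac{\sigma}{2\tau N}\cdot2\sqrt N\cdot\frac{2\sqrt N}{w}=\frac{2\sigma}{\tau w}.$$
The square of this quantity is $18/w^2$ times the square of the new scale. Releasing the next $a$ and $b$ costs $9/w^2+27/w^2$, and releasing $\hat y$ after the last round costs less. The total is at most $39M/w^2\le\rho$.

### C. Accuracy Guarantees

Each round injects noise of squared norm about $d\sigma^2$. Charging for it separately in every round would give loss $dMw$, which is worse than (1). The next lemma avoids this charge. After recentering, the smaller cloud is on average as close to a convex set, in units of its own scale, as the larger cloud was.

**Lemma 1.** *Let $K$ be nonempty, compact, and convex, with projection $\Pi$. Let $Z_1,Z_2,Z_3$ be independent standard Gaussian vectors and $Z=(Z_1+Z_2+Z_3)/\sqrt3$. Let $p'=\mathbb E[\Pi(Z)\mid Z_1]+\Xi$, where $(Z_1,\Xi)$ is independent of $Z_2$. Then*
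$$3\,\mathbb E\operatorname{dist}^2(p'+Z_2/\sqrt3,K)\le\mathbb E\operatorname{dist}^2(Z,K)+3\,\mathbb E\|\Xi\|^2.$$

*Proof.* Let $G=Z-\Pi(Z)$, $G_1=\mathbb E[G\mid Z_1]$, and $G_2=\mathbb E[G\mid Z_1,Z_2]$. By convexity $\mathbb E[\Pi(Z)\mid Z_1,Z_2]\in K$, and
$$p'+Z_2/\sqrt3-\mathbb E[\Pi(Z)\mid Z_1,Z_2]=G_2-G_1+\Xi.$$
The difference $G_2-G_1$ has mean zero given $(Z_1,\Xi)$. It thus suffices to show that $\mathbb E\|G_2-G_1\|^2\le\frac13\mathbb E\|G\|^2$.

Let $W_s$ be the squared norm of the degree-$s$ part of the Hermite expansion of $G$. Conditioning on $i$ of the three summands multiplies this squared norm by $(i/3)^s$, and different degrees remain orthogonal. Hence
$$\mathbb E\|G_2-G_1\|^2=\sum_{s\ge0}\frac{2^s-1}{3^s}W_s\le\frac13\sum_{s\ge0}W_s.\qquad\blacksquare$$

To account for changes of level, define the potential
$$\Psi(p,\sigma,\ell)=\min_{i\in\{0,1,\dots\}}\left\{i+\frac{\mathbb E\operatorname{dist}^2(p+\sigma Z,\mathcal Y_{\ge\ell-iw})}{2\sigma^2}\right\}.$$
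Appendix A proves that a decrease in potential pays for the levels given up in line 4.

**Lemma 2.** *Omit the test in line 5. If a round starts with $\ell\le\max q$ and potential $\Psi$, then the potential $\Psi'$ at its end satisfies*
$$\mathbb E[\Psi'+J/6]\le(1+1/M)\Psi+C.$$

*Proof of accuracy in Theorem 1.* The test in line 5 triggers with probability at most $Me^{-25M/2}<0.01$, so we analyze the algorithm without it. With probability at least $0.99$, line 2 gives $\max q-6w\le\ell\le\max q$. Condition on such a value.

The initial potential is at most $(d+R^2/\sigma^2)/2\le d+M$. Let $i$ attain the final potential, and let $J_1,\dots,J_M$ be the draws in line 4. Iterating Lemma 2, with $(1+1/M)^M\le e$, gives for the final values of $\sigma$ and $\ell$
$$\mathbb E\left[\frac{\operatorname{dist}^2(\hat y,\mathcal Y_{\ge\ell-iw})}{2\sigma^2}+i+\frac16\sum_sJ_s\right]\le C(d+M).$$
By Markov's inequality the bracket is $O(d+M)$ with probability at least $0.95$. In that case $\ell-iw\ge\max q-O(w(d+M))$. The distance from $\hat y$ to this upper-level set is $O(\sigma\sqrt{d+M})=O(3^{-M/2}R)$, which is at most $r$ by the choice of $M$. $\blacksquare$

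For Gaussian data, depth translates into the Mahalanobis error $\|v\|_\Sigma=\|\Sigma^{-1/2}v\|$.

**Corollary 2.** *Let $\|\mu\|\le R$, $R\ge1$, $\Sigma\succeq\mathbb I$, $0<\alpha\le1/10$, $0<\rho\le1$, and $\Lambda=\log(R/\alpha)$. Run Algorithm 1 on the exact Tukey depth of*
$$n\ge C\left(\frac d{\alpha^2}+\frac{(d+\Lambda)\sqrt\Lambda}{\alpha\sqrt\rho}\right)$$
*independent samples from $\mathcal N(\mu,\Sigma)$. With probability at least $0.85$, $\|\hat y-\mu\|_\Sigma\le10\alpha$.*

*Proof.* Let $\Phi$ be the standard normal distribution function. By [2, Proposition 3.3 and Lemma 3.5], when $n\ge Cd/\alpha^2$, with probability at least $0.95$ we have $|T_x(y)/n-\Phi(-\|y-\mu\|_\Sigma)|\le\alpha$ for all $y$. Apply Theorem 1 with $r=\alpha$. The loss is at most $\alpha n$, so $\hat y$ is within $\alpha$ of a point $z$ with $\Phi(-\|z-\mu\|_\Sigma)\ge\frac12-3\alpha$. This forces $\|z-\mu\|_\Sigma\le9\alpha$. Finally, $\Sigma\succeq\mathbb I$ gives $\|\hat y-z\|_\Sigma\le\alpha$. $\blacksquare$

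## V. A Nearly Matching Lower Bound

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following holds for every integer $1\le k\le d$ with $\Lambda\ge Ck\log(2d)$.*

*(a) If $0<\varepsilon\le1$ and $0<\delta\le(\varepsilon/200d)^2$, every $(\varepsilon,\delta)$-DP depth mechanism has loss at least*
$$\frac{c\,d\sqrt{k\min\{k,\log(1/\delta)\}}}{\varepsilon\log(2d/k)}.$$

*(b) If $0<\rho\le1/25$, every $\rho$-zCDP depth mechanism has loss at least $c\,d\sqrt{k/\rho}\,/\log(2d/k)$.*

For the lower bounds in Corollary 1, take $k=\lfloor\Lambda/(C\log(2d))\rfloor$. For the upper bounds, use (1) and Theorem 1, with $\rho=\varepsilon^2/(9\log(1/\delta))$ in the approximate case.

The construction splits the coordinates into $k$ blocks. The correct value of each block depends, through a private slope, on the error made in the previous block. A private mechanism cannot learn most slopes, so its error grows by a large constant factor per block on average. We arrange the slopes so that the upper-level sets need many levels to grow as much.

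### A. The Hard Family

Let $m=\lfloor d/k\rfloor$. We work in the first $km$ coordinates and discard the remaining coordinates of the output. The three lemmas in this section are proved in Appendix B.

**Lemma 3.** *There are orthogonal $m\times m$ matrices $\Gamma_1,\dots,\Gamma_m$ with $\|\sum_ax_a\Gamma_a\|\le8\|x\|$ for all $x\in\mathbb R^m$.*

Let $A\ge1$ be an absolute constant, chosen below, and put $\Gamma(x)=\frac A{\sqrt m}\sum_ax_a\Gamma_a$.

A *state* consists of vectors $\theta_1,\dots,\theta_k\in[0,1]^m$ and a block lower-triangular matrix $F$. Its $m\times m$ blocks are indexed by $0,\dots,k$ and satisfy $F_{jj}=\mathbb I$ and $F_{j,j-1}=\Gamma(\theta_j)$. The blocks $F_{ji}$ with $j-i\ge2$ are free. We denote the state by $F$.

Fix a unit vector $v\in\mathbb R^m$ and write $\bar y=(v,y)$ for $y\in\mathbb R^{km}$. The *residual* of $y$ is $(e_0,\dots,e_k)=F\bar y$, so $e_0=v$. The *center* $y^*(F)$ is the point with residual $(v,0,\dots,0)$.

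For $h=(h_1,\dots,h_k)$, let $X(h)$ have blocks $\Gamma(h_j)$ in positions $(j,j-1)$ and zeros elsewhere. A *move* is a map
$$F\mapsto(\mathbb I+X(h))F,\qquad\theta\mapsto\theta+h,$$
where $h$ is supported on indices $j$ of a single parity and $\theta+h$ stays in the cube. Its *length* is $\max_j\|h_j\|_1$. Moves of the same parity satisfy $X(h)X(h')=0$, so they add, and each can be reversed or subdivided. A *path* is a finite sequence of moves, and its length is the sum of their lengths.

**Lemma 4.** *Let $S=m/(256A^2(2+\log_2m))$. Along any path of length at most $S$, the product of the matrices $\mathbb I+X(h)$ has norm at most $2$.*

The triangle inequality alone would give $S\approx\sqrt m$. Reaching nearly $m$ uses the confinement of $\theta$ to the cube, and this makes the bound nearly tight for $k\ll d$.

The last lemma says that a private estimate of many numbers cannot have a small geometric-mean error.

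**Lemma 5.** *There is an absolute constant $C_1$ with the following property. Let $k'\le k$, $1\le\lambda\le k$, and $Q=\lceil\sqrt{k/\lambda}\rceil$. Let $t\mapsto\hat t$ be a randomized map from $[0,1]^{k'}$ to $\mathbb R^{k'}$ whose outputs are $(\lambda,\frac1{100Q})$-indistinguishable whenever $\|t-t'\|_\infty\le1/Q$. For uniform $t$,*
$$\Pr\Big[\prod_j|t_j-\hat t_j|<e^{-C_1k}\Big]\le0.04.$$

### B. Proof of Theorem 2

*Parameters.* Set $A=60e^{2C_1}$. We choose $\lambda$ and an integer $K\ge1$ so that the mechanism's outputs are $(\lambda,\frac1{100Q})$-indistinguishable across any chain of $K$ adjacencies, with $Q$ as in Lemma 5.

In case (a), take $\lambda=\min\{k,\frac12\log(1/\delta)\}$ and $K=\lfloor\lambda/\varepsilon\rfloor$. Since $\lambda Q\le2d$, we have $Ke^{K\varepsilon}\delta\le\lambda\sqrt\delta/\varepsilon\le\frac1{100Q}$. Here $KQ\ge\sqrt{k\lambda}/2\varepsilon$.

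In case (b), take $\lambda=k$, so that $Q=1$, and $K=\lfloor\sqrt{k/(25\rho)}\rfloor$. This is valid because $k/25+2\sqrt{k\log(100)/25}\le k$. Here $KQ\ge\frac1{10}\sqrt{k/\rho}$.

Let $\eta=1/(KQ)$. Since $kS\ge cd/\log(2d/k)$, it suffices to rule out loss $kS/\eta$.

*The prior.* Let $B=1000Ad^3$. Draw $\theta$ uniformly. Independently, draw each entry of each free block $F_{ji}$ uniformly from $[-B^{j-i},B^{j-i}]$.

Conjugating $F$ by $\operatorname{diag}(B^j\mathbb I)$ turns it into $\mathbb I+E$, where $E$ is strictly block lower-triangular with entries in $[-1,1]$. Then $\|E\|\le d$ and $E^{k+1}=0$, so $\|F\|,\|F^{-1}\|\le(2dB)^k$. Rescale space so that $R=1/r$. The assumption on $\Lambda$ now ensures that, on the support of the prior,
$$\|y^*(F)\|\le R\quad\text{and}\quad\|F\|\le1/r.\tag{3}$$

*The depth functions.* Fix a finite $r$-net of $B_R$ inside $B_R$, and let $n=1+\lfloor kS/\eta\rfloor$. For any state $F$, define $q_F:B_R\to\{0,\dots,n\}$ by its upper-level sets. For $1\le\ell\le n$, collect the centers of all states reachable from $F$ by a path of length at most $(n-\ell)\eta$. Keep those in $B_R$, round them to the net, and let $\mathcal Y_{\ge\ell}$ be their convex hull.

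States joined by a move of length at most $\eta$ give adjacent depth functions. By (3), $\max q_F=n$ on the support of the prior.

*Deep points have small residuals.* Suppose $F'$ is reachable from $F$ by a path of length at most $kS$. Reverse the path and cut it into $k$ pieces. Lemma 4 gives $F=PF'$ with $\|P\|\le2^k$, so
$$\|F\bar y^*(F')\|=\|P(v,0,\dots,0)\|\le2^k.$$
Draw $F$ from the prior and run the mechanism on $q_F$. If it has loss $kS/\eta$, then with probability at least $0.9$ its output is within $r$ of $\mathcal Y_{\ge1}$, hence within $2r$ of the convex hull of these centers. By (3), its residual then satisfies
$$\|e_k\|\le2^k+2\le4^k.\tag{4}$$

*Private outputs have large residuals.* For $j\in[k]$ and $a\in[m]$, define
$$\omega_{j,a}=\frac{\sqrt m\,\langle e_j,\Gamma_ae_{j-1}\rangle}{A\|e_{j-1}\|^2},$$
with $\omega_{j,a}=\theta_{j,a}$ if $e_{j-1}=0$. Lemma 3 gives $\sum_a\langle e_j,\Gamma_ae_{j-1}\rangle^2\le64\|e_j\|^2\|e_{j-1}\|^2$. Therefore
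$$\|e_j\|\ge\frac A8\Big(\frac1m\sum_a\omega_{j,a}^2\Big)^{1/2}\|e_{j-1}\|.\tag{5}$$

Fix $a$ and a parity class $\mathcal J\subseteq[k]$. For $t\in[0,1]^{\mathcal J}$, let $F[t]$ result from the move that sets $\theta_{j,a}=t_j$ for all $j\in\mathcal J$. For a fixed point $y$ and $j\in\mathcal J$, this move leaves $e_{j-1}$ unchanged and adds $\frac A{\sqrt m}(t_j-\theta_{j,a})\Gamma_ae_{j-1}$ to $e_j$. As $\Gamma_a$ is orthogonal, in state $F[t]$ we have
$$\omega_{j,a}=t_j-\hat t_j(y),$$
where the function $\hat t_j$ depends on $F$ but not on $t$.

If $\|t-t'\|_\infty\le1/Q$, then $F[t]$ and $F[t']$ are joined by $K$ moves of length at most $\eta$. So for each fixed $F$, Lemma 5 applies to the map that runs the mechanism on $q_{F[t]}$ and evaluates $\hat t$.

Next, when $F$ follows the prior and $t$ is uniform, the law of $F[t]$ is within total variation distance $0.004$ of the prior. To see this, condition on $\theta$, $t$, and the block rows outside $\mathcal J$. Each entry of a free block $F_{ji}$ with $j\in\mathcal J$ is shifted by a fixed amount of size at most $8A\sqrt m\,B^{j-i-1}$. There are at most $d^2$ such entries, so the distance is at most $4Ad^{5/2}/B\le0.004$. The new $\theta$ is exactly uniform and independent of the original free entries.

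It follows that, under the prior, $\prod_{j\in\mathcal J}|\omega_{j,a}|\ge e^{-C_1k}$ with probability at least $0.95$. Call $a$ *good* if this holds for both parity classes. Each $a$ is good with probability at least $0.9$. By Markov's inequality, with probability at least $0.8$ the set $\mathcal G$ of good indices has size at least $m/2$. On that event, the AM–GM inequality gives
$$\frac1m\sum_a\omega_{j,a}^2\ge\frac12\prod_{a\in\mathcal G}|\omega_{j,a}|^{2/|\mathcal G|}.$$
Multiplying (5) over $j$, we obtain
$$\|e_k\|\ge\Big(\frac A{8\sqrt2}\Big)^ke^{-2C_1k}\ge5^k.$$
This event has probability at least $0.8$, so (4) cannot hold with probability $0.9$. $\blacksquare$

## VI. Conclusions and Practical Guidance

In the regime of Corollary 1, and up to logarithmic factors in $d$, the optimal loss grows linearly in $\Lambda$ until $\Lambda\approx\log(1/\delta)$ and as $\sqrt\Lambda$ afterwards. The growth cannot continue far beyond $\Lambda\approx d$, where it meets the guarantee of the coordinate-wise method. The main question left open is whether the special structure of Tukey depth permits a smaller loss. Theorem 2 shows that a substantial improvement must use more than convexity and sensitivity.

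**Selecting an Algorithm:** When pure privacy is required, or $\Lambda\le\log(1/\delta)$, the exponential mechanism has a nearly optimal worst-case guarantee. When the data are close to Gaussian and approximate privacy suffices, REM avoids the range altogether. Algorithm 1 is suited to arbitrary data with loose prior bounds, and to settings where volumes are out of reach.

For random Tukey depth, each projection is a convex program with linear constraints and one ball constraint. Privacy tolerates inexact solutions: evaluating $\phi$ to within $1/w$ at most triples its sensitivity and gives $9\rho$-zCDP. For exact Tukey depth, we do not provide a projection oracle that runs in time polynomial in $d$. We have not optimized the constants in the accuracy analysis or evaluated the mechanism experimentally.

## Appendix A: Analysis of One Round

We prove Lemma 2. Translate and rescale so that $p=0$ and $\sigma=1$. For $t\in\{0,\frac1w,\frac2w,\dots\}$, let $K_t=\mathcal Y_{\ge\ell-tw}$. These sets are nonempty and increase with $t$. Let $\Pi_t$ be the projection onto $K_t$, and put
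$$u_t(y)=\tfrac12\operatorname{dist}^2(y,K_t),\qquad U_t=\mathbb Eu_t(Z),\qquad\phi_j(y)=\min_{t\ge j}\{u_t(y)+t-j\}.$$
The letters $i,j$ denote nonnegative integers. Thus $\Psi=\min_i(U_i+i)$, and line 4 uses the functions $\phi_j$. Fix $\kappa=1/2000$.

### A. Differences Between Levels Concentrate

For $t\le t'$, inequality (2) gives
$$\tfrac12\|\Pi_t(y)-\Pi_{t'}(y)\|^2\le u_t(y)-u_{t'}(y).\tag{6}$$
For $i\le j$, let $D_{ij}=u_i-u_j$ and $\bar D_{ij}=U_i-U_j$. Since $\nabla D_{ij}=\Pi_j-\Pi_i$, inequality (6) shows that $f=\sqrt{2D_{ij}}$ is 1-Lipschitz. Write $\chi=f-\mathbb Ef(Z)$. Expanding $D_{ij}=\frac12(\mathbb Ef(Z)+\chi)^2$ and using $\operatorname{Var}f(Z)\le1$ gives
$$|D_{ij}-\bar D_{ij}|\le\kappa\bar D_{ij}+\chi^2/\kappa+\tfrac12.$$
Let $\xi(y)\ge0$ be the least number such that
$$|D_{ij}(y)-\bar D_{ij}|\le\kappa\bar D_{ij}+\kappa j+\xi(y)\quad\text{for all }i\le j.\tag{7}$$
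By Gaussian concentration, $\mathbb E(\chi(Z)^2/\kappa+\frac12-\kappa j)_+\le Ce^{-cj}$ for every pair $(i,j)$. Summing over pairs gives $\mathbb E\xi(Z)\le C$.

### B. The Selected Level

Define
$$\zeta=\Big(J/2+\phi_J(a)-\min_i\{u_i(a)+i/2\}-\kappa J\Big)_+.$$
Since $\phi_i\le u_i$, the normalizing constant in line 4 is at least $\exp(-\min_i\{u_i(a)+i/2\})$. Using $x_+\le e^x$, we get $\mathbb E\zeta\le\sum_je^{-\kappa j}\le C$. Also $(\frac12-\kappa)J\le u_0(a)+\zeta$, so $\mathbb EJ<\infty$.

Let $I\ge J$ be the minimizer in $\phi_J(a)$, rounded up to an integer. Then $u_I(a)+I-J\le\phi_J(a)+1$. With $\mathcal E=\kappa J+\zeta+1$, it follows that for all $i$
$$u_I(a)-u_i(a)+\tfrac12(I-J)\le\tfrac12(i-I)+\mathcal E.\tag{8}$$
Set $H=2(\mathcal E+\kappa I+\xi(a))\ge2$. Taking $i=I$ in (8) gives $I-J\le2\mathcal E\le H$. Hence $\kappa I\le\kappa J+\mathcal E$ and
$$\mathbb EH\le6\kappa\,\mathbb EJ+C.\tag{9}$$

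Now combine (7) and (8). For $i>I$ they give $(1-\kappa)\bar D_{Ii}\le(\frac12+\kappa)(i-I)+H/2$, so
$$\bar D_{Ii}\le\tfrac23(i-I)+H.\tag{10}$$
For $i<I$ they give $(1+\kappa)\bar D_{iI}\ge\frac12(I-i)-H/2$, so $\bar D_{iI}\ge\frac13(I-i)-H$. In every case $U_I+I/3\le U_i+i+H$. Minimizing over $i$,
$$U_I+I/3\le\Psi+H.\tag{11}$$

### C. Fresh Points Project Near the Selected Level

Condition on $a$ and $J$. For a point $y$, let $t$ be the least minimizer in $\phi_J(y)$, and let $Y(y)=\Pi_t(y)$. Then $u_t(y)+t\le u_I(y)+I$. We bound $\|Y-\Pi_I\|$ in two cases.

If $t\le I$, then (6) gives $\frac12\|Y-\Pi_I\|^2\le I-t\le I-J\le H$.

If $t>I$, let $i=\lceil t\rceil$ and $D=D_{Ii}(y)$. Then $D\ge u_I(y)-u_t(y)\ge t-I$, so $i-I\le D+1$. By (7) and (10),
$$D\le\tfrac34(i-I)+2H+\xi(y)\le\tfrac34(D+1)+2H+\xi(y).$$
Together with (6), this gives $\frac12\|Y-\Pi_I\|^2\le D\le10H+4\xi(y)$.

Averaging over a fresh Gaussian point,
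$$\Delta:=\mathbb E\|Y(Z)-\Pi_I(Z)\|^2\le20H+C.\tag{12}$$

### D. The New Center

We keep the conditioning on $a$ and $J$, which are independent of $b$. Write $b=Z_1/\sqrt3$ and $Z=b+(Z_2+Z_3)/\sqrt3$, as in Lemma 1. The function $\phi_J$ is a minimum of finitely many continuously differentiable functions, so $\nabla\phi_J(y)=y-Y(y)$ almost everywhere. Gaussian integration by parts shows that the new center $p'$ satisfies
$$\mathbb E[p'\mid Z_1]=\mathbb E[Y(Z)\mid Z_1].$$

To bound its variance, fix $b$ and let $f(g)=[\phi_J(b+\tau g)-\phi_J(b-\tau g)]/2\tau$. For standard Gaussian $g$, integration by parts gives
$$\mathbb E\|g\|^2f^2=d\,\mathbb Ef^2+2\,\mathbb Ef\langle g,\nabla f\rangle\le d\,\mathbb Ef^2+\tfrac12\mathbb E\|g\|^2f^2+2\,\mathbb E\|\nabla f\|^2.$$
Since $f$ is odd, $\mathbb Ef^2=\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$. Therefore
$$\mathbb E\|g\|^2f^2\le6d\,\mathbb E\|\nabla f\|^2\le6d\,\mathbb E\|\nabla\phi_J(b+\tau g)\|^2.$$
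The vector $b-p'$ is an average of $N$ independent copies of $gf(g)$. Averaging over $b$, the error $\Xi=p'-\mathbb E[\Pi_I(Z)\mid Z_1]$ satisfies
$$\mathbb E\|\Xi\|^2\le\Delta+\frac{6d}N\,\mathbb E\|Z-Y(Z)\|^2\le\Delta+\frac{4U_I+2\Delta}{6M}.$$

Evaluate the new potential at index $I-J$, which corresponds to the set $K_I$. Lemma 1 gives
$$\mathbb E[\Psi'\mid a,J]\le U_I+\tfrac32\mathbb E\|\Xi\|^2+(I-J)\le(1+1/M)U_I+2\Delta+H.$$
By (11), (12), and $J\le I$,
$$\mathbb E[\Psi'\mid a,J]+J/3\le(1+1/M)\Psi+43H+C.$$
Take expectations and apply (9). Since $43\cdot6\kappa\le1/6$, Lemma 2 follows. $\blacksquare$

## Appendix B: Lemmas for the Lower Bound

*Proof of Lemma 3.* Draw the $\Gamma_a$ independently from Haar measure. For fixed unit vectors $x,y,z$, the sum $\sum_ax_a\langle y,\Gamma_az\rangle$ is subgaussian with variance proxy $1/m$. It exceeds $4$ with probability at most $e^{-8m}$.

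The sphere has a $\frac16$-net of size at most $13^m$, and $13^3<e^8$. So for some choice of matrices the sum is at most $4$ on all triples from the net. The supremum $s$ over all unit triples then satisfies $s\le4+s/2$. $\blacksquare$

*Proof of Lemma 4.* Let $\nu=64A^2/m$. Consider a path of length at most $s$, with product $P$ and total displacement $h$. Then $\|h_j\|_1\le s$ and, because $\theta$ stays in the cube, $\|h_j\|_\infty\le1$. Lemma 3 gives
$$\|X(h)\|^2\le\nu\min\{s,s^2\}.$$
Let $g(s)$ be the supremum of $\|P-\mathbb I-X(h)\|/s$ over such paths. Expanding the product shows that $sg(s)\le e^{\sqrt\nu s}-1-\sqrt\nu s$, so $g(s)\to0$ as $s\to0$.

Cut a path of length at most $2s$ into two halves, with products $\mathbb I+X_1+E_1$ and $\mathbb I+X_2+E_2$. Here $X_1,X_2$ correspond to the displacements of the halves. The remainder for the whole path is $E_1+E_2+(X_2+E_2)(X_1+E_1)$. Hence
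$$g(2s)\le g(s)+\nu\min\{1,s\}+sg(s)^2.\tag{13}$$

Let $G=\nu(2+\log_2m)$, so that $S=1/(4G)\le m$. We claim that $g(2^{-i}S)\le2G$ for all $i\ge0$. This holds for large $i$. If it holds for all $i'>i$, then summing (13) gives
$$g(2^{-i}S)\le\sum_{i'>i}\big(\nu\min\{1,2^{-i'}S\}+4G^22^{-i'}S\big)\le G+4G^2S=2G.$$
The claim follows by downward induction. A path of length at most $S$ therefore has $\|P\|\le1+\sqrt{\nu S}+2GS\le2$. $\blacksquare$

*Proof of Lemma 5.* Let $x_j=Q|t_j-\hat t_j|$, $z_j=\lfloor Qt_j\rfloor$, and $\hat z_j=\lfloor Q\hat t_j\rfloor$. Since $|z_j-\hat z_j|+1\le3\max\{x_j,1\}$,
$$\log\frac1{|t_j-\hat t_j|}\le\log_+\frac1{x_j}+\log_+\frac{3Q}{|z_j-\hat z_j|+1}.\tag{14}$$
We bound the sums of the two terms separately.

*First term.* Let $t'$ be a fresh uniform point in the grid cell of side $1/Q$ containing $t$, and suppose $\hat t$ were computed from $t'$. Given the cell and $\hat t$, the $Qt_j$ are independent and uniform on unit intervals. Thus
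$$\mathbb E\exp\big(\tfrac12\log_+(1/x_j)\big)\le2\int_0^{1/2}x^{-1/2}\,dx<3,$$
and the sum of the first terms exceeds $14k$ with probability at most $3^ke^{-7k}$. By indistinguishability, for the true $\hat t$ this probability is at most $e^\lambda3^ke^{-7k}+0.01\le0.02$.

*Second term.* We claim that for every integer $b$,
$$\sum_j\Pr[z_j-\hat z_j=b]\le8k/Q.\tag{15}$$
Shifting the output, we may take $b=0$. Let $p_j(i,i')=\Pr[\hat z_j\ge i'\mid z_j=i]$. Then
$$\Pr[\hat z_j=z_j]=\frac1Q\sum_{i=0}^{Q-1}[p_j(i,i)-p_j(i,i+1)]\le\frac1Q+\frac1Q\sum_{i=0}^{Q-2}[p_j(i+1,i+1)-p_j(i,i+1)].$$

Consider the even $i$ in the last sum, for which the pairs $\{i,i+1\}$ are disjoint. If $z_j$ lies in such a pair, let $s_j=1$ when $z_j=i+1$ and $s_j=-1$ when $z_j=i$. Let $\hat s_j=1$ if $\hat z_j\ge i+1$, and $\hat s_j=-1$ otherwise. If $z_j$ lies in no pair, let $s_j=\hat s_j=0$. Summed over $j$, the even $i$ contribute exactly $\frac12\mathbb E\sum_js_j\hat s_j$.

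Condition on the pairs, the unpaired values, and the fractional parts of $Qt$. The nonzero $s_j$ are then independent uniform signs. Redrawing them gives $t'$ with $\|t-t'\|_\infty\le1/Q$, and an output computed from $t'$ is conditionally independent of $s$. Hoeffding's inequality and indistinguishability give
$$\Pr\Big[\sum_js_j\hat s_j>x\Big]\le e^{\lambda-x^2/2k}+\frac1{100Q}.$$
Integrating over $0\le x\le k$, with the first term capped at one, yields
$$\mathbb E\sum_js_j\hat s_j\le3\sqrt{k\lambda}+\frac k{100Q}\le\frac{7k}Q,$$
where we used $Q\le2\sqrt{k/\lambda}$. The odd $i$ are handled in the same way, which proves (15).

By (15), the second terms of (14) have expected sum at most
$$\frac{8k}Q\cdot2\sum_{i=1}^{3Q}\log\frac{3Q}i\le48k.$$
Their sum exceeds $2400k$ with probability at most $0.02$. The lemma holds with $C_1=2414$. $\blacksquare$

## Appendix C: From Depth Functions to Datasets

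An algorithm that sees a dataset could use more than the values of the score. The following shows that this does not evade Theorem 2.

**Proposition 1.** *For each choice of parameters in Theorem 2, there is a map $x\mapsto q_x$ from binary datasets of a fixed size to depth functions, with sensitivity one, such that the lower bound holds for every algorithm that is private with respect to changing one bit of $x$.*

*Proof.* The upper-level sets of the $q_F$ at positive depths are hulls of subsets of a finite net, so only finitely many functions occur. Add all functions $(q_F-i)_+$ for integers $i\ge0$. The adjacency graph on this family is finite and connected, and it contains the zero function.

A dataset has one bit per edge and is viewed as a set of edges. Let $\mathcal C_q$ consist of the datasets whose odd-degree vertices form the symmetric difference $\{q\}\triangle\{0\}$. This collection is nonempty by connectivity. If $x\in\mathcal C_q$ and $x'\in\mathcal C_{q'}$, then $x\triangle x'$ contains a path from $q$ to $q'$. Hence $\|q-q'\|_\infty\le d_H(x,x')$, where $d_H$ is Hamming distance.

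For any dataset $x$ and $\ell\ge1$, let the $\ell$-th upper-level set of $q_x$ be
$$\operatorname{conv}\bigcup_q\{y:q(y)\ge\ell+d_H(x,\mathcal C_q)\}.$$
This score has sensitivity one. By the preceding inequality, $q_x=q$ whenever $x\in\mathcal C_q$.

Given a private algorithm for this score, define a mechanism on the finite family by running the algorithm on a uniform element of $\mathcal C_q$. For adjacent $q\ne q'$, flipping the bit of their edge is a bijection from $\mathcal C_q$ to $\mathcal C_{q'}$. Both privacy notions are preserved under mixtures with common weights, so the mechanism has the same privacy and loss as the algorithm. The proof of Theorem 2 uses only inputs from this family, and therefore applies. $\blacksquare$

These datasets are extremely large. The proposition thus concerns loss guarantees that do not grow with the number of records, such as (1) and Theorem 1.
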